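\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\gin}{gin}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{The complexity of lexicographic Gr\"obner bases of smooth varieties in generic coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lexicographic Gr\"obner bases in generic coordinates}
\institute{}
\maketitle

\begin{abstract}
Lexicographic Gr\"obner bases are used to prepare equations for cylindrical algebraic decomposition, and England and Davenport asked whether this can increase the number of polynomials. We show that in generic coordinates a doubly exponential number is the rule.

Take any smooth irreducible complex projective variety of large dimension $k$ and codimension at least three, not contained in a hyperplane. In generic coordinates, every lexicographic Gr\"obner basis of its affine part has $2^{2^{\Omega(k)}}$ elements and degree $2^{2^{\Omega(k)}}$. For smooth complete intersections of two or more nonlinear equations we obtain a dichotomy. If the degrees are $(2,2)$ or $(2,3)$ then linearly many polynomials suffice, and otherwise at least $2^{2^{k-O(1)}}$ are needed.
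\end{abstract}

\section{Introduction}
\label{SEC-Intro}

A \emph{Gr\"obner basis} (GB) for the lexicographic (lex) ordering displays all the successive eliminations of a polynomial system at once. For this reason it is used to prepare the \emph{equational constraints} (ECs) of a formula before a cylindrical algebraic decomposition (CAD) is built \cite{BH91,WBD12}.

The worst case size of a GB is doubly exponential \cite{MM82,Dube90}, with the double exponent governed by the dimension \cite{MR13}. The ideals which prove this encode computations and are not radical, and it has been hoped that more geometric input would behave better \cite{DE16}. England and Davenport \cite{ED16} proposed replacing the ECs by their GB in order to control degree growth in CAD. They regard the cost of the GB as minor, and the first question they leave open is whether the replacement could increase the number of polynomials.

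The present paper shows that for the lex ordering, in generic coordinates, this number is doubly exponential for \emph{every} smooth variety outside a few cases of small codimension.

Throughout, $X\subset\C^n$ is an irreducible variety of dimension $k$ and codimension $\ell=n-k\geq2$, not contained in a hyperplane. We write $\bar X$ for its projective closure, and $I$ is any ideal with zero set $X$. Let $\rho\leq k$ be the rank of the Hessian of a general tangent hyperplane, so that $k-\rho$ is the dual defect of $\bar X$. Coordinates are \emph{generic} after a generic affine change of variables. Precise definitions are in Section~\ref{SEC-BG}.

\begin{theorem}
\label{thm:smooth}
There is an absolute constant $C$ with the following property. Suppose that $\bar X$ is smooth, and that either $\ell\geq3$, or $\bar X$ is a complete intersection of two hypersurfaces whose degrees $d_1\leq d_2$ are not $(2,2)$ or $(2,3)$. Put $\kappa=\max(\rho,k/20)$ and suppose $\kappa\geq C$. Then in generic coordinates every lex GB of $I$ has at least
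\[
2^{2^{\kappa-C}}
\]
elements, and has an element of at least this degree. We have $\kappa=k$ if $\bar X$ is a complete intersection or is not covered by lines.
\end{theorem}

From codimension four onwards, the bound in terms of $\rho$ needs no smoothness.

\begin{theorem}
\label{thm:sing}
If $\ell\geq4$ and $\rho\geq22$, then in generic coordinates every lex GB of $I$ has at least $2^{2^{\rho-22}}$ elements, and has an element of at least this degree.
\end{theorem}

The two excluded pairs of degrees are true exceptions.

\begin{theorem}
\label{thm:exc}
Let an ideal in $n$ variables be generated by two polynomials of degrees at most $2$ and $3$. In generic coordinates its reduced lex GB has at most $2n$ elements, whose leading monomials have degree at most $n+4$.
\end{theorem}

Generic polynomials define a smooth complete intersection and are already in generic coordinates. So the question of \cite{ED16} has the following answer for the lex ordering.

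\begin{corollary}
Take $\ell\geq2$ generic ECs of degrees $2\leq d_1\leq\dots\leq d_\ell$ in $n\geq\ell+C$ variables. Their reduced lex GB has at most $2n$ elements if the degrees are $(2,2)$ or $(2,3)$, and at least $2^{2^{n-\ell-C}}$ elements otherwise.
\end{corollary}

For example, three generic quadrics become doubly exponentially many polynomials. The double exponent is the right one. For a fixed list of degrees, Dub\'e's upper bound \cite{Dube90} gives leading monomials of degree at most $2^{2^{k+O(1)}}$, and hence at most $2^{2^{k+O(\log k)}}$ elements.

Section~\ref{SEC-BG} gives terminology and earlier work. In Section~\ref{SEC-Double} we show that a lex GB records the iterated double points of the projections of $X$. In Section~\ref{SEC-Example} we work through two configurations where these multiply doubly exponentially near a single point. In Section~\ref{SEC-Complexity} we find one of the two in every variety concerned, and Section~\ref{SEC-Discussion} lists what remains open.

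\section{Gr\"obner bases in generic coordinates}
\label{SEC-BG}

\subsection{Terminology}

Let $R_m=\C[x_1,\dots,x_m]$, with the lex ordering for $x_1\prec\dots\prec x_m$. For an ideal $J\subseteq R_m$ let $V(J)$ be its zero set and $\ini(J)$ its ideal of leading monomials. Let $N(J)$ be the number of minimal generators of $\ini(J)$, and $\delta(J)$ their largest degree. Every GB of $J$ has at least $N(J)$ elements and degree at least $\delta(J)$.

The \emph{partial elimination ideal} $K_i(J)\subseteq R_{m-1}$ of Green \cite{Green98} consists of the coefficients of $x_m^i$ in those elements of $J$ whose degree in $x_m$ is at most $i$. Thus $J\cap R_{m-1}=K_0(J)\subseteq K_1(J)\subseteq\cdots$. A monomial $u$ lies in $\ini(K_i(J))$ exactly when $ux_m^i\in\ini(J)$. So neither $N$ nor $\delta$ increases on passing to $K_i(J)$. Nor do they increase when a common factor is divided out of an ideal.

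For an invertible affine map $A(x)=a_0+\sum x_ia_i$, with $a_i\in\C^n$, put $I_A=\{f\circ A: f\in I\}$. We call $A$ \emph{generic} if the entries of the $a_i$ are algebraically independent over a fixed countable field containing the coefficients of generators of $I$. Generic maps are dense in the Euclidean topology. The ideal $\ini(I_A)$ is the same for all of them, and indeed for all $A$ in a dense Zariski open set. We denote it by $\gin(I)$ and put
\[
\mu=\min\big(N(\gin I),\,\delta(\gin I)\big).
\]
Theorems \ref{thm:smooth} and \ref{thm:sing} are lower bounds for $\mu$.

\subsection{Brief summary of earlier bounds}

For a homogeneous ideal in generic coordinates, the reverse lexicographic GB has degree equal to the regularity \cite{BS87}. For a complete intersection this is only $1+\sum(d_i-1)$. Prime ideals of doubly exponential regularity exist, but are specially constructed \cite{MP18}.

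The link between the lex ordering and the singularities of projections goes back to Bayer and Mumford \cite{BM93} and Green \cite{Green98}. Conca and Sidman \cite{CS05} found that the homogeneous lex GB of a smooth complete intersection space curve of degrees $(a,b)\neq(2,2)$ has degree $1+ab(a-1)(b-1)/2$ in generic coordinates. Ahn \cite{Ahn08} treated all smooth curves. Ahn, Kwak and Song \cite{AKS12} treated smooth surfaces on a quadric in $\PP^4$, by applying $K_1$ twice. These are the closest predecessors of our work, and we take from them the idea of iterating $K_1$.

Counting elements needs more than a count of double points. An affine lex GB of large degree can have very few elements, as it does for general points in the plane. We shall instead find one point at which an iterated partial elimination ideal vanishes to doubly exponential order.

\subsection{Tangent hyperplanes}

Let $\mathcal C$ be the set of pairs $(p,h)$, where $p$ is a smooth point of $X$ and $h=0$ is a hyperplane containing the tangent space $T_pX$. It is smooth and irreducible of dimension $n-1$. The \emph{rank} of $(p,h)$ is the rank of the Hessian of $h|_X$ at $p$, and $\rho$ is its general value. We use the following classical facts.

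\begin{itemize}
\item[(T1)] The differential of $(p,h)\mapsto h$ has rank $\ell-1$ plus the rank of $(p,h)$. So the general fibres have dimension $k-\rho$. We have $\rho=k$ if $\bar X$ is not covered by lines, or is a smooth complete intersection \cite{Ein86,Tevelev05}.
\item[(T2)] If $\bar X$ is smooth, every fibre of this map has dimension at most $\ell-1$. This is Zak's theorem on tangencies \cite{Zak93}.
\item[(T3)] If $\bar X$ is smooth, the tangent spaces at two general points span a space of dimension at least $\min(n,3k/2+1)$. This is Terracini's lemma combined with Zak's theorem on linear normality \cite{Zak93}.
\item[(T4)] If an irreducible projective variety of positive dimension spans its ambient space, then a general hyperplane is spanned by its intersection with any given dense open subset of the variety. See \cite[Lecture 18]{Harris92}.
\end{itemize}

\section{Following double points through the elimination}
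\label{SEC-Double}

\subsection{Iterated partial elimination}

For generic $A$ define ideals $J_m\subseteq R_m$, for $k+2\geq m\geq2$, by
\[
J_{k+2}=I_A\cap R_{k+2},\qquad J_{m-1}=K_1(J_m)/\gcd K_1(J_m).
\]
Inductively $\dim V(J_m)\leq m-2$. Hence $K_0(J_m)\neq0$, and the next ideal is well defined. The $J_m$ need not be radical, and we make no attempt to describe them. We need only an infinitesimal form of genericity.

\begin{definition}
An ideal $J\subseteq R_m$ is \emph{mobile} if for all $i<j\leq m$ there is a derivation $\theta=\theta_{ij}$ of $R_m$, not necessarily $\C$-linear, such that
\[
\theta\C\subseteq\C,\qquad \theta x_i=x_j,\qquad \theta x_l=0\ \ (l\neq i),\qquad \theta J\subseteq J.
\]
\end{definition}

Thus $\theta P=P^\theta+x_j\,\partial P/\partial x_i$, where $P^\theta$ comes from applying $\theta$ to the coefficients of $P$.

\begin{lemma}
\label{lem:monic}
Each $J_m$ is mobile, and contains a polynomial which is monic in $x_m$ of degree at most $\mu$.
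\end{lemma}

\begin{proof}
By algebraic independence there is a derivation of $\C$ which kills the field of definition of $I$, sends $a_j$ to $-a_i$, and kills the other $a_l$. The corresponding $\theta_{ij}$ kills $A(x)$, so $I_A$ is mobile.

For $j<m$ the derivation $\theta_{ij}$ preserves $R_{m-1}$ and kills $x_m$. So mobility passes to $K_0$ and $K_1$. Now suppose that $\gamma J$ is mobile, where $\gcd J=1$. Then $\gamma$ divides $(\theta\gamma)P$ for every $P\in J$. Hence $\gamma$ divides $\theta\gamma$, and it follows that $\theta J\subseteq J$. So every $J_m$ is mobile.

If $P\in J_m$ has leading monomial $u$, and $x_i$ divides $u$, then $\theta_{ij}P$ has leading monomial $ux_j/x_i$. (This is Galligo's stability property \cite{Galligo74}.) As $K_0(J_m)\neq0$, the ideal $\ini(J_m)$ therefore contains powers of $x_{m-1}$ and of $x_m$. Let $x_m^\alpha$ be the least such power of $x_m$. For $0\leq a\leq\alpha$ let $\beta_a$ be least with $x_m^ax_{m-1}^{\beta_a}\in\ini(J_m)$. Stability gives $\beta_0>\dots>\beta_\alpha=0$, so these $\alpha+1$ monomials are minimal generators. Hence $\alpha\leq\min(N(J_m),\delta(J_m))\leq\mu$. An element with leading term $x_m^\alpha$ is monic in $x_m$. \qed
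\end{proof}

The next lemma says that dividing out the gcd loses no double points, whatever the multiplicities of the components.

\begin{lemma}
\label{lem:double}
If two distinct points on the $(m-2)$-dimensional components of $V(J_m)$ have the same projection $q\in\C^{m-1}$, then $q\in V(J_{m-1})$.
\end{lemma}

\begin{proof}
Write $J=J_m$, $R=R_{m-1}$, $x=x_m$ and $\gamma=\gcd K_1(J)$. Let $P\in J_{m-1}$, so that $\gamma Px+B\in J$ for some $B\in R$.

We first show that $\gamma$ divides $B$. Let $g\in R$ be irreducible. Since $K_0(J)\neq0$, the element $g$ is nilpotent modulo $JR_{(g)}[x]$. If $\ord_gB<\ord_g\gamma$, then modulo this ideal $\gamma Px+B$ is $B$ times a unit. So $B\in K_0(J)R_{(g)}\subseteq\gamma R_{(g)}$, a contradiction. Thus $B=\gamma B'$.

It now suffices to show that $Px+B'$ lies in every minimal prime $\mathfrak p$ of $J$ of height two. For then $P(q)x+B'(q)$ has two roots, and so $P(q)=0$.

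In characteristic zero, a derivation preserving an ideal of a Noetherian ring preserves its radical and its minimal primes \cite{Seidenberg67}. Take a nonzero $h\in\mathfrak p\cap R$ of least degree. It is irreducible, and $\partial h/\partial x_i\notin\mathfrak p$ for some $i$. With $\theta=\theta_{im}$ we have
\[
\theta h=h^\theta+x\,\partial h/\partial x_i\in\mathfrak p.
\]
So $\mathfrak p$ strictly contains $(\mathfrak p\cap R)[x]$, which forces $\mathfrak p\cap R=(h)$.

The derivation $\theta$ acts on the nonzero ring $\mathcal A=R_{(h)}[x]/JR_{(h)}[x]$. In this ring $h$ is nilpotent, hence so is $\theta h$. As $\theta h$ is linear in $x$ with unit leading coefficient, $\mathcal A$ is local with maximal ideal $\mathfrak p\mathcal A$.

Let $a\geq1$ be least with $h^a=0$ in $\mathcal A$. Differentiating gives $h^{a-1}\theta h=0$, so $h^{a-1}\in K_1(J)R_{(h)}$. Therefore $\ord_h\gamma<a$, which means $\gamma\neq0$ in $\mathcal A$. But $\gamma(Px+B')=0$ in $\mathcal A$. Hence $Px+B'$ is not a unit there, and it lies in $\mathfrak p$. \qed
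\end{proof}

\subsection{Limits and multiple points}

Call algebraic sets $V_m\subseteq\C^m$ a \emph{tower} if $\dim V_m\leq m-2$ and they satisfy the conclusion of Lemma~\ref{lem:double}. Generic coordinates give the tower $V(J_m)$. Translating and rescaling individual variables takes towers to towers.

Our calculations take place in special coordinates, which we approach through generic ones. So consider a sequence of towers $V_{m,\nu}$, with all statements understood for large $\nu$. A germ of an $(m-2)$-dimensional complex submanifold of $\C^m$ is a \emph{limit at level $m$} if it has a local parametrisation which is a uniform limit of holomorphic maps into $V_{m,\nu}$. A submanifold is a limit if all its germs are. By the implicit function theorem, we may pass freely between convergent parametrisations and convergent equations whose limits have independent differentials.

A \emph{sheet} over $q\in\C^m$ is a limit at level $m+1$ of the form
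\[
x_{m+1}=\xi(x_1,\dots,x_m),\qquad H(x_1,\dots,x_m)=0,
\]
where $H(q)=0$ and $dH(q)\neq0$. We call $H$ its \emph{equation} and $\xi(q)$ its \emph{height}. The approximating manifolds are graphs over hypersurfaces $H_\nu=0$, with $H_\nu\to H$ near $q$.

\begin{lemma}
\label{lem:cross}
Let two sheets over $q$ have different heights and equations $H,H'$. Then the common zeros of $H_\nu,H'_\nu$ in a fixed neighbourhood of $q$ lie in $V_{m,\nu}$. If $dH(q)$ and $dH'(q)$ are independent, the germ $H=H'=0$ is a limit at level $m$.
\end{lemma}

\begin{proof}
The approximating manifolds have dimension $m-1$, so they lie in the union of the $(m-1)$-dimensional components of $V_{m+1,\nu}$. Near $q$ their last coordinates differ. The tower property gives the first claim, and the second follows. \qed
\end{proof}

\begin{definition}
We say $X$ has an \emph{$r$-fold point} if, for some sequence of generic coordinates $A_\nu$ and some $q\in\C^m$, there are $r$ sheets over $q$ with distinct heights whose equations $H_0,\dots,H_{r-1}$ have independent differentials at $q$. Its \emph{rank} is the rank of the Hessian of $H_0$ on $\ker dH_0(q)$.
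\end{definition}

Given such a point, we may make any invertible linear change $M$ of $x_1,\dots,x_m$. To do so, compose $A_\nu$ with matrices over $\Q(\sqrt{-1})$ which tend to $M$. The resulting maps are still generic, and the construction of $J_{m+1}$ commutes with these changes.

The number $\mu$ enters when we magnify the picture at a point.

\begin{lemma}
\label{lem:zoom}
Take a sequence of generic coordinates, points $p_\nu\in\C^m$, and integers $0\leq b<m'\leq m$ with $m'\geq2$. There are $\varepsilon_\nu\to0$ and $0<\eta_\nu\leq\varepsilon_\nu^3$ with the following property. After substituting
\[
x_i\mapsto p_{\nu,i}+\eta_\nu x_i\quad(i\leq b),\qquad x_i\mapsto p_{\nu,i}+\varepsilon_\nu x_i\quad(b<i\leq m)
\]
and passing to a subsequence, some nonzero form in $x_{b+1},\dots,x_{m'}$ of degree at most $\mu$ vanishes on every limit at level $m'$.
\end{lemma}

\begin{proof}
Let $P_\nu\in J_{m',\nu}$ be the monic polynomial of Lemma~\ref{lem:monic}. Move the origin to $p_\nu$, set $x_1=\dots=x_b=0$, and let $G_\nu$ be the lowest nonzero homogeneous part of the result. Monicity shows that $G_\nu$ exists and has degree at most $\mu$. Scale $P_\nu$ so that the coefficient vector of $G_\nu$ has norm one.

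Choose $\varepsilon_\nu<1/\nu$, and then $\eta_\nu$, so small that after the substitution $\varepsilon_\nu^{-\deg G_\nu}P_\nu$ is within $1/\nu$ of $G_\nu$ on the ball of radius $\nu$. A subsequence of the $G_\nu$ tends to a nonzero form $G$. It vanishes at every limit of points of the rescaled sets $V_{m',\nu}$. \qed
\end{proof}

We call $x_{b+1},\dots,x_m$ the \emph{vertical} variables.

\section{Worked Examples}
\label{SEC-Example}

\subsection{A quadric and three hyperplanes}

Let the vertical variables be $w\prec t_1\prec\dots\prec t_s$, with $s\geq6$. The other variables play no part in this calculation. Choose $c_3,\dots,c_{s-1}$ algebraically independent over $\Q$, put $c_s=0$, and define
\begin{align*}
z_2&=wt_1, & z_j&=z_{j-1}+t_{j-1}t_j+c_jt_j^2\quad(3\leq j\leq s),\\
Q&=z_s, & L_i&=t_s-it_{s-1}+i^2w\quad(i=1,2,3).
\end{align*}
The quadratic form $Q$ is nondegenerate, because its determinant contains the monomial $c_4\cdots c_{s-2}$.

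Each elimination will replace a set of points in a plane by the curves joining them in pairs. Doubly exponential growth for a related process was proved in \cite{CW10}.

\begin{lemma}
\label{lem:chain}
Suppose that the pairwise intersections of the hypersurfaces $Q=0$ and $L_i=0$ are limits wherever $w\neq0$. Then a nonzero form $G(w,t_1,t_2)$ which vanishes on all limits at the level of $t_2$ has degree at least $2^{2^{s-6}}$.
\end{lemma}

\begin{proof}
We work where $w\neq0$. For $(y,z)\in\C^2$ put
\[
Z_j(y,z)=\{t_j=yw,\ z_j=zw^2\}.
\]
We construct finite sets $S_j\subset\C^2$, for $s-1\geq j\geq2$, such that $Z_j(y,z)$ is a limit for every $(y,z)\in S_j$.

\emph{The first step.} Put $\xi_i=it_{s-1}-i^2w$. The set $Q=L_i=0$ is the graph of $\xi_i$ over $g_i:=z_{s-1}+t_{s-1}\xi_i=0$. The set $L_i=L_j=0$ is the graph of $\xi_i$ over $t_{s-1}=(i+j)w$. For $\{i,j,l\}=\{1,2,3\}$, apply Lemma~\ref{lem:cross} to the latter sheet and the one with equation $g_l$. The heights differ by $(l-i)(j-l)w$, and the differentials are independent because $\partial g_l/\partial t_1=w$. We obtain $Z_{s-1}(i+j,z)$ for an integer $z$.

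Next apply the lemma to $g_1$ and $g_2$ along $t_{s-1}=z_{s-1}=0$. There the heights are $-w$ and $-4w$, and $d(g_1-g_2)=3w\,dt_{s-1}$. We obtain $Z_{s-1}(0,0)$. So we may take $S_{s-1}$ to consist of four integer points, with $y=0,3,4,5$.

\emph{The later steps.} For $j\geq3$ the set $Z_j(y,z)$ is the graph $t_j=yw$ over the zeros of
\[
h=z_{j-1}+ywt_{j-1}+(c_jy^2-z)w^2.
\]
Two points of $S_j$ with $y\neq y'$ lie on a unique curve
\begin{equation}
\label{eq:parabola}
z=\gamma+\beta y+c_jy^2.
\end{equation}
Their sheets have different heights, and $h-h'=(y-y')w(t_{j-1}-\beta w)$, while $\partial h/\partial t_1=w$. So by Lemma~\ref{lem:cross} their common zero set $Z_{j-1}(\beta,\gamma)$ is a limit. Let $S_{j-1}$ be the set of all $(\beta,\gamma)$ obtained in this way.

\emph{The count.} The coordinates of $S_j$ lie in $\Q(c_{j+1},\dots,c_{s-1})$. Three of its points on a curve (\ref{eq:parabola}) would place $c_j$ in that field. So different pairs give different curves.

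Let $n_j=|S_j|$, let $r_j$ be the largest number of points of $S_j$ with a common first coordinate, and put $v_j=(n_j-r_j)/2$. Then $n_{j-1}\geq n_jv_j$. Also $r_{j-1}\leq n_j/2$, since distinct curves with the same $\beta$ are disjoint. Hence, as long as $v_j\geq1/2$,
\[
v_{j-1}\geq\tfrac12n_j\big(v_j-\tfrac12\big)\geq v_j^2-\tfrac14 .
\]
From $v_{s-1}=3/2$ we get $v_{s-2}\geq2$ and $v_{s-3}\geq15/4$. By induction $v_{s-3-i}\geq2^{2^i}+1/4$, so $v_3\geq2^{2^{s-6}}$.

Each point of $S_3$ defines, through (\ref{eq:parabola}), a line in the $(\beta,\gamma)$-plane containing at least $2v_3$ points of $S_2$. These $n_3>2v_3$ lines are distinct. The nonzero polynomial $G(1,\gamma,\beta)$ vanishes on $S_2$. If its degree were less than $2v_3$ it would vanish on all the lines, which is impossible. \qed
\end{proof}

This example appears when we magnify any sufficiently curved 4-fold point.

\begin{proposition}
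\label{prop:four}
If $X$ has a 4-fold point of rank $R\geq22$, then $\mu\geq2^{2^{R-22}}$.
\end{proposition}

\begin{proof}
Put $s=R-16$ and $T=\ker dH_0(q)$. Let $B$ be the quadratic part of $H_0$ on $T$, and let $l_i=dH_i(q)|_T$ for $i=1,2,3$. Choose a three-dimensional $T_1\subseteq T$ on which the $l_i$ are independent. Let $T_2$ consist of the vectors of $T$ which are killed by the $l_i$ and are $B$-orthogonal to $T_1$. It has codimension at most six in $T$, so $B|_{T_2}$ has rank at least $R-12=s+4$.

Give $\C^{s+4}$ the coordinates $w,t_1,\dots,t_s,u_1,u_2,u_3$. Define a linear map $\iota_1$ into $T_1$ by $l_i\circ\iota_1=L_i+u_i$. Every quadratic form on $\C^{s+4}$ is a sum of $s+4$ squares. So there is a linear map $\iota_2$ into $T_2$ with $B\circ\iota_2=Q+\sum u_i^2-B\circ\iota_1$. Then $\iota=\iota_1+\iota_2$ satisfies
\[
B\circ\iota=Q+u_1^2+u_2^2+u_3^2,\qquad l_i\circ\iota=L_i+u_i.
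\]
It is injective because the first form is nondegenerate. Change coordinates so that the images of the $w,t_1,\dots,t_s$ axes are the last $s+1$ axes of $\C^m$.

Now consider the map
\[
\big(H_0,\,H_1,\,H_2,\,H_3,\ \partial H_0/\partial w,\ \partial H_0/\partial t_1,\dots,\partial H_0/\partial t_s\big),
\]
which vanishes at $q$. It is a submersion there. Indeed, the differentials of the last $s+1$ entries are independent in the vertical directions and vanish in the $u$ directions. In the $u$ directions the $l_i$ are independent. Finally, $dH_0$ is nonzero and vanishes in both sets of directions.

Hence the same map formed from the $H_{i,\nu}$ has zeros $p_\nu\to q$. Apply Lemma~\ref{lem:zoom} at these points, with $m'$ the level of $t_2$. In the new coordinates, Taylor expansion gives
\[
\varepsilon_\nu^{-2}H_{0,\nu}\to Q,\qquad \varepsilon_\nu^{-1}H_{i,\nu}\to L_i\quad(i=1,2,3),
\]
uniformly on compact sets. By the first part of Lemma~\ref{lem:cross}, the hypothesis of Lemma~\ref{lem:chain} holds. So $\mu\geq2^{2^{s-6}}$. \qed
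\end{proof}

\subsection{Hyperplanes only}

When the sheets have little curvature we use many of them instead. Linear polynomials are known to suffice for doubly exponential growth in CAD \cite{BD07}. Here we need a construction in which each pair of sheets has different heights.

\begin{proposition}
\label{prop:linear}
If $X$ has an $r$-fold point with $r\geq5$, then $\mu\geq2^{2^{\lfloor r/5\rfloor-1}}$.
\end{proposition}

\begin{proof}
We may assume $r=5e+5$. Take a vertical space of dimension $r-1$ on which the only relation between the forms $L_i=dH_i(q)$ is $L_0+L_1+L_2=0$. Its coordinates $t_1,\dots,t_{r-1}$ are chosen below. We apply Lemma~\ref{lem:zoom} at common zeros $p_\nu\to q$ of all the $H_{i,\nu}$. Then $\varepsilon_\nu^{-1}H_{i,\nu}\to L_i$, so every subspace $L_i=L_j=0$ is a limit.

Let $\mathcal P_j$ be the projective space of linear forms in $t_1,\dots,t_j$. A line in $\mathcal P_j$ defines a subspace of codimension two in $\C^j$. We \emph{mark} a line by specifying a nonempty Zariski open part of this subspace which is a limit. Initially all the lines $L_iL_j$ are marked. The \emph{trace} of a line is its intersection with $\mathcal P_{j-1}$.

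Suppose two skew lines are marked, with open sets $\Omega$ and $\Omega'$. Their subspaces sum to $\C^j$, so $\Omega-\Omega'$ contains a dense Zariski open set. If the $t_j$ axis has general direction, each subspace is a graph over the hyperplane defined by its trace. Moreover some distinct $x\in\Omega$ and $x'\in\Omega'$ have the same projection. Such projections form a Zariski open part of the intersection of the two hyperplanes. By Lemma~\ref{lem:cross} we may therefore mark \emph{the line joining the traces of two skew marked lines}.

We choose the axes successively in general directions. These choices and the open sets depend only on the $L_i$, so they can be made before Lemma~\ref{lem:zoom} is applied.

An \emph{$(a,b)$-configuration} consists of $a$ distinct points $f$ on a line $\Lambda$, and points $u_1,\dots,u_b$. We require $\Lambda,u_1,\dots,u_b$ to be independent, and all the lines $fu_i$ and $u_iu_{i+1}$ to be marked. We start with a $(3,5e+2)$-configuration.

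Let $f'$, $f''$ and $u_i'$ be the traces of $fu_1$, $fu_2$ and $u_iu_{i+1}$, for $3\leq i<b$. The points $f'$ lie on one line and the points $f''$ on another. These two lines span a plane $\Pi$, and meet only in the trace of $\Lambda$, which is none of the points. The plane $\Pi$ and the $u_i'$ are independent. Our rule marks the $a(a-1)$ distinct lines $f'g''$ with $f\neq g$, and the lines $u_i'u_{i+2}'$ for $3\leq i\leq b-3$.

Suppose $b\geq7$ and take traces again. The lines $f'g''$ give $a(a-1)$ distinct collinear points, and the others give $b-5$ points which are independent together with that line. Each $u_i'u_{i+2}'$ is skew to every $f'g''$ and to $u_{i+1}'u_{i+3}'$. So our rule yields an $(a(a-1),b-5)$-configuration.

After $e$ rounds we have $b=2$ and $a-1\geq2^{2^e}$. Take traces once more, and let $m'$ be the level at which the lines $f'g''$ are then marked. On each hyperplane $f'=0$, the form given by Lemma~\ref{lem:zoom} vanishes along $a-1$ distinct hyperplanes. If its degree were less than $a-1$ it would be divisible by all $a$ of the forms $f'$. Hence $\mu\geq a-1$. \qed
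\end{proof}

\section{The effect on complexity}
\label{SEC-Complexity}

It remains to find multiple points. In large codimension they appear in a single projection of $X$. In small codimension we find them one or two levels further down.

\subsection{Codimension at least four}

\begin{lemma}
\label{lem:secant}
Let $2\leq r\leq\ell$. Suppose that either
\begin{itemize}
\item[(a)] $\rho\geq3r-3$; or
\item[(b)] $\bar X$ is smooth and $2(r-1)\leq\min(\ell,k/2)$.
\end{itemize}
Then $X$ has an $r$-fold point of rank $\rho$.
\end{lemma}

\begin{proof}
Take general points $p_0,\dots,p_{r-1}\in X$, with affine tangent spaces $T_i$. Since $X$ lies in no hyperplane, $T_i$ and the other $r-1$ points span a space of dimension $k+r-1$. Let $E$ be the space of affine functions vanishing at all $r$ points. Restriction maps $E$ onto the $k$-dimensional space $T_i^*$ of affine functions on $T_i$ vanishing at $p_i$. Its kernel $E_i$ has dimension $\ell-r+1$. Choose general $h_i\in E_i$. All these choices together range over an irreducible variety.

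Each $(p_i,h_i)$ is then a general point of $\mathcal C$. To see this, apply (T4) to the projection of $X$ from $T_i$ into $\PP^{\ell-1}$. It shows that a general hyperplane through $T_i$ contains $r-1$ smooth points of $X$ which are independent modulo $T_i$. So the irreducible family of all tuples $(p_0,\dots,p_{r-1},h_i)$ of this kind dominates $\mathcal C$.

We claim that for each $i$ the functions $h_j$ with $j\neq i$ are independent on $T_i$.

In case (a), suppose instead that for general choices $h_j|_{T_i}$ lies in the span of the other $r-2$ restrictions. Vary $(p_j,h_j)$ slightly, fixing the other pairs. It is subject to the $2(r-1)$ equations $h_j(p_l)=h_l(p_j)=0$. By (T1) the hyperplane $h_j$ therefore moves in a family of dimension at least
\[
n-1-2(r-1)-(k-\rho)=\ell+\rho+1-2r .
\]
But our supposition confines it to a projective space of dimension at most $\ell+r-3$. This gives $\rho\leq3r-4$, a contradiction.

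In case (b), (T3) shows that the affine functions vanishing on $T_j$ restrict to a space of dimension at least $2(r-1)$ on $T_i$. So $E_j$ restricts to a space of dimension at least $r-1$. General choices from $r-1$ such spaces are independent, and the claim follows.

The claim implies that $h_0,\dots,h_{r-1}$ are independent. Adding $k+1-r$ general elements of $E$, we get a basis $x_1,\dots,x_{k+1}$ of a space which maps onto every $T_i^*$. Choose $x_{k+2}$ with distinct values at the $p_i$, complete to affine coordinates, and approach these by generic coordinates.

The germ of $X$ at $p_i$ projects isomorphically to a hypersurface through $0\in\C^{k+1}$, with tangent hyperplane $h_i=0$. Since $V(J_{k+2})$ contains the projection of $A^{-1}X$, the images of these germs in $\C^{k+2}$ are sheets. They form an $r$-fold point, whose rank is that of $(p_0,h_0)$. \qed
\end{proof}

Theorem~\ref{thm:sing} follows from Lemma~\ref{lem:secant}(a) with $r=4$, and Proposition~\ref{prop:four}.

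This also proves Theorem~\ref{thm:smooth} when $\ell\geq4$ and $\kappa=\rho$. If instead $\rho<k/20$, then (T1) and (T2) give $\ell>k-\rho>k/2$. So Lemma~\ref{lem:secant}(b) applies with $r=\lfloor k/4\rfloor+1$, and Proposition~\ref{prop:linear} gives $\mu\geq2^{2^{k/20-2}}$.

\subsection{Codimensions two and three}

In this subsection $O(1)$ denotes an absolute constant, and $k$ is large. We use three fixed systems, in variables which include $\lambda_0,\dots,\lambda_3$ and $y$:
\begin{align*}
\text{(I)}\quad&F_1=\sigma(\sigma-1)+\lambda_1\tau,\qquad F_2=(\tau-2)(\tau-3)+\lambda_2\sigma,\\
&F_3=(y-\sigma)(y-\tau)+\lambda_0+\lambda_3y;\\[2pt]
\text{(II)}\quad&F_1=t^3-t,\\
&F_2=y^3-4y-2t(y^2-1)+3t^2y+\lambda_0+\lambda_1t+\lambda_2t^2+\lambda_3y;\\[2pt]
\text{(III)}\quad&F_1=t'(t'-1),\qquad F_2=F_2^{\rm II}+t'F_1^{\rm II}.
\end{align*}
Their degrees $(e_i)$ are $(2,2,2)$, $(3,3)$ and $(2,4)$.

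In (I) and (II), consider the equations $F_i+b_i=0$ with parameters $\lambda$ and $b$. At $\lambda=b=0$ all solutions are simple, so they extend to holomorphic functions of $(\lambda,b)$. Four values of $y$ are each shared by two solutions. Let $H_0,\dots,H_3$ be the differences of the $y$-coordinates within these four pairs, as functions of $(\lambda,b)$.

In (I) the solutions have $\sigma\in\{0,1\}$, $\tau\in\{2,3\}$ and $y\in\{\sigma,\tau\}$. The shared values are $0,1,2,3$. Implicit differentiation shows that, up to nonzero factors, the linear parts of the $H_j(\lambda,0)$ are
\[
\lambda_0-6\lambda_1,\quad \lambda_0+2\lambda_1+\lambda_3,\quad \lambda_0-2\lambda_2+2\lambda_3,\quad \lambda_0+6\lambda_2+3\lambda_3 .
\]
In (II) we have $y(y^2-4)=0$ at $t=0$, and $(y^2-1)(y\mp2)=0$ at $t=\pm1$. The shared values are $1,-1,2,-2$. With $\lambda_\pm=\lambda_0\pm\lambda_1+\lambda_2$, the linear parts are proportional to
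\begin{gather*}
3\lambda_++\lambda_-+4\lambda_3,\qquad \lambda_++3\lambda_--4\lambda_3,\\
8\lambda_+-3\lambda_0+10\lambda_3,\qquad 8\lambda_--3\lambda_0-10\lambda_3 .
\end{gather*}
In both cases the four forms are independent. Put $\omega_i=\partial H_0/\partial b_i(0)$. The last of these equals $\partial H_0/\partial\lambda_0(0)$, and so is nonzero. For (III) take $\omega_1=0$, and $\omega_2$ as in (II).

\begin{lemma}
\label{lem:model}
Let $F$ be one of these systems having $\ell$ equations, with homogenisations $F_i^h(v)$. Let $X$ be defined near $p$ by holomorphic functions $\phi_1,\dots,\phi_\ell$. Suppose that some linear map $\iota$ into $\C^n$ satisfies
\begin{equation}
\label{eq:jet}
\phi_i(p+\iota v)=F_i^h(v)+O(|v|^{e_i+1})\qquad(1\leq i\leq\ell),
\end{equation}
and that the Hessian of $\sum\omega_i\phi_i$ at $p$ has rank $R$. Then $X$ has a 4-fold point of rank at least $R-O(1)$.
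\end{lemma}

\begin{proof}
Let $U\subseteq\C^n$ be the space of directions $u$ such that $(\partial_u\phi_i)(p+\iota v)=O(|v|^3)$ for all $i$. It has codimension $O(1)$.

Write $x=(u,v')$, where $v'$ lists the variables of $F$ and $u$ the remaining, lower, variables. We order $v'$ as $(\lambda,y,\sigma+\tau,\sigma)$ in (I), as $(\lambda,y,t)$ in (II), and as $(\lambda,y,t,t')$ in (III). Let $\jmath$ be a linear map of maximal rank from the $u$-space to $U$. With $e=\max e_i\leq4$, put
\[
A^\varepsilon(u,v')=p+\varepsilon^2\iota(1,v')+\varepsilon^e\jmath(u).
\]
In $\phi_i\circ A^\varepsilon$ the terms linear in $u$ have order at least $e+6>2e$ in $\varepsilon$. Hence, uniformly on compact sets,
\[
\varepsilon^{-2e_i}\,\phi_i\circ A^\varepsilon\ \longrightarrow\ F_i(v')+B_i(u).
\]
Here $B_i$ is the quadratic part of $\phi_i(p+\jmath u)$ if $e_i=e$, and is zero otherwise. Take $\varepsilon=1/\nu$, and choose generic $A_\nu$ so close to $A^\varepsilon$ that this convergence is preserved.

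In (I) and (II), each simple solution gives a germ of the zero set of the $F_i+B_i$ which is a graph over the $(u,\lambda)$-space. Its image in $\C^{k+2}$ is a sheet, with equation $y-y(\lambda,B(u))$. The two solutions in a pair have different heights $\sigma+\tau$ or $t$. By Lemma~\ref{lem:cross} each pair gives a limit at level $k+1$. This is a sheet with equation $H_j(\lambda,B(u))$, whose height is the shared value of $y$. So we have a 4-fold point.

In (III), first apply Lemma~\ref{lem:cross} to the sheets $t'=0$ and $t'=1$. This shows that $F_1^{\rm II}=F_2^{\rm II}+B_2=0$ is a limit at level $k+1$ near each simple solution. Then continue as in (II), one level lower.

In all cases the $u$-space lies in $\ker dH_0$, and the quadratic part of $H_0(0,B(u))$ is $\sum\omega_iB_i(u)$. Its rank is at least $R-O(1)$, since the image of $\jmath$ has codimension $O(1)$. \qed
\end{proof}

To arrange (\ref{eq:jet}) we use a dimension count in the style of Birch \cite{Birch62}. Note that its constant does not depend on the degrees $d_i$.

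\begin{lemma}
\label{lem:jets}
Let $M=O(1)$ be the number of Taylor coefficients prescribed in (\ref{eq:jet}). Let $\phi_1,\dots,\phi_\ell$ be polynomials of degrees $d_i\geq e_i$ in $n'>2M+4$ variables. Suppose that every nontrivial linear combination of their leading forms of equal degree has a critical locus of dimension at most four. Then the points $p$ for which (\ref{eq:jet}) has a solution $\iota$ form a constructible set of dimension at least $n'-M$.
\end{lemma}

\begin{proof}
Let $\bar\phi_i$ be the leading forms. Condition (\ref{eq:jet}) consists of $M$ equations in $(p,\iota)$. Their leading forms are the coefficients $\psi_{i\alpha}$ of $v^\alpha$ in $\bar\phi_i(p+\iota v)$, for $|\alpha|\leq e_i$.

Take a nontrivial combination $\psi=\sum c_{i\alpha}\psi_{i\alpha}$. Let $d$ be the largest $d_i$ involved, and let $\psi'$ be the part of $\psi$ with $d_i=d$. Restrict to the $n'$-dimensional subspace on which the columns of $\iota$ are fixed multiples $a_jp$ of $p$. There $\psi'$ becomes
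\[
\sum_{d_i=d}\Big(\sum_\alpha c_{i\alpha}\frac{d!}{(d-|\alpha|)!\,\alpha!}\,a^\alpha\Big)\bar\phi_i(p),
\]
which is a nontrivial combination for general $a$. So the critical locus of $\psi'$ is a cone meeting this subspace in dimension at most four. It therefore has codimension at least $n'-4$. The same holds for the critical locus of $\psi$, whose points at infinity lie in that cone.

Letting $\psi$ vary, we see that the differentials $d\psi_{i\alpha}$ are dependent only on a set of codimension at least $n'-4-M>M$. Hence the common zero set of the $\psi_{i\alpha}$ has codimension exactly $M$. So the projective set defined by our $M$ homogenised equations has no component at infinity, and (\ref{eq:jet}) has a solution set of codimension $M$. Now project to $p$. \qed
\end{proof}

We can now finish the proof of Theorem~\ref{thm:smooth}. By Proposition~\ref{prop:four} it suffices to satisfy Lemma~\ref{lem:model} with $R\geq k-O(1)$.

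\subsubsection*{Codimension three.}
At a general point $p$, every tangent hyperplane has rank at least $k-4$. This is a case of Landsberg's rank restriction \cite{Landsberg94}, and it follows quickly from (T1) and (T2). If it failed, the pairs of rank at most $k-5$ would form a set of dimension at least $k$. Its image in the space of hyperplanes has dimension at most $k-3$, while the fibres have dimension at most two.

Take local equations $\phi_1,\phi_2,\phi_3$ at $p$ with independent differentials, and let $q_i$ be their quadratic parts on the tangent space. Every nontrivial combination of the $q_i$ then has rank at least $k-4$. Apply Lemma~\ref{lem:jets} to the $q_i$ and system (I). Comparing quadratic terms, we get a map $\iota$ into the tangent space with $q_i\circ\iota=F_i^h$. So (\ref{eq:jet}) holds at $p$, and $R\geq k-4$.

\subsubsection*{Codimension two.}
Let forms $f_1,f_2$ of degrees $2\leq d_1\leq d_2$ generate the ideal of $\bar X$, and let $\phi_i$ be obtained by setting $x_0=1$. Use system (II) if $d_1\geq3$. Otherwise $d_1=2$ and $d_2\geq4$, and we use (III).

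The cone in $\C^{n+1}$ on which $df_1$ and $df_2$ are dependent meets $f_1=f_2=0$ only at the origin. So it has dimension at most two. Let $f$ be a nontrivial combination of $f_i$ of equal degree. A critical point of $f|_{x_0=0}$ at which $\partial f/\partial x_0$ vanishes lies in that cone. So $f|_{x_0=0}$ has a critical locus of dimension at most three. By Lemma~\ref{lem:jets}, condition (\ref{eq:jet}) can be solved for all $p$ in a constructible set $Y$ of dimension at least $n-M$.

The leading form of $\phi=\sum\omega_i\phi_i$ is such an $f|_{x_0=0}$. Hence the gradient map of $\phi$ has fibres of dimension at most three, and the image of $Y$ has dimension at least $n-M-3$. At some $p\in Y$ the differential of this map, which is the Hessian of $\phi$, must then have rank at least $n-M-3$.

This proves the bound in Theorem~\ref{thm:smooth}. Its last sentence follows from (T1). \qed

\subsection{The two exceptions}

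We prove Theorem~\ref{thm:exc} by induction on $n$, the case $n=1$ being clear. Let $J=(f,g)$ be in generic coordinates, with $\deg f\leq2$ and $\deg g\leq3$.

If $\deg f\leq1$, then either $J$ is principal or we can use $f$ to remove $x_n$ from $g$. Thus $N(J)\leq2$ and $\delta(J)\leq3$. If $f$ and $g$ have a nonconstant common factor, we get the same bounds by dividing it out and arguing likewise.

Otherwise we may write $f=x_n^2+f_1x_n+f_0$, and reduce $g$ to $Px_n+B$ with $\deg P\leq2$ and $\deg B\leq3$. The elements of $J$ of degree at most one in $x_n$ are the $R_{n-1}$-combinations of
\[
Px_n+B\qquad\text{and}\qquad(B-Pf_1)x_n-Pf_0 .
\]
So $K_2(J)=(1)$ and $K_1(J)=(P,B)$. The syzygies of the two leading coefficients form a cyclic module, so $K_0(J)$ is principal. Its generator divides the resultant of $f$ and $g$, and so has degree at most six. Therefore
\[
N(J)\leq N\big((P,B)\big)+2,\qquad\delta(J)\leq\max\big(6,\ \delta\big((P,B)\big)+1\big).
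\]
A further generic change of $x_1,\dots,x_{n-1}$ keeps the coordinates generic for $J$ and makes them generic for $(P,B)$. The induction hypothesis now gives the result. \qed

\section{Discussion}
\label{SEC-Discussion}

We have shown that in generic coordinates a doubly exponential lex GB is forced by the geometry of repeated projection. Smoothness does not prevent it, and neither does having few equations of low degree.

For CAD this bears on the choice between the two strategies in \cite{ED16}. Replacing the ECs by their full lex GB can introduce doubly exponentially many polynomials. Adding only one selected EC for each variable avoids this, provided the selected polynomials are found without completing that basis. Our bounds concern the GB itself, and say nothing about the number of cells. Several questions remain.

\begin{itemize}
\item Is the classification complete for smooth varieties?
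\end{itemize}
In large dimension, the only nondegenerate smooth varieties not covered are hypersurfaces, whose radical ideals are principal, and varieties of codimension two which are not complete intersections. Hartshorne's conjecture \cite{Hartshorne74} predicts that there are none of the latter for $n\geq7$.

\begin{itemize}
\item Can $\kappa$ be replaced by $k$ when the dual defect is large?
\item Do the bounds hold for random coordinates with small integer entries?
\end{itemize}
Our proof gives a dense Zariski open set of coordinates, with no useful estimate for the degree of its complement. The constant $C$ is also large, so the theorems do not predict timings for small problems.

\begin{itemize}
\item What happens for orderings which are lexicographic only in the first few variables eliminated?
\end{itemize}
Such orderings are allowed in \cite{ED16}. Our argument uses a number of lex eliminations which grows with $k$, and so gives no doubly exponential bound for them.

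\end{document}
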